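# A Dichotomy for Probabilistic Causal Reasoning over Finite Libraries of Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which local mechanisms make probabilistic reasoning in recursive causal models tractable on all causal graphs. Fix a finite library of rational conditional probability tables over arbitrary finite domains, and consider the models assembled from its tables, constants, and copies. We prove a dichotomy governed by a decidable condition called balance. For a balanced library, the probability of any conjunction of primitive events under any intervention is computable in polynomial time. For every other library, computing it is #P-hard. Moreover, deciding whether two given interventions give the conjunction the same probability is $\mathrm{C_=P}$-complete, and comparing the two probabilities is PP-complete. For binary variables, we list the balanced libraries explicitly. We also prove a second dichotomy for binary variables and a single outcome variable: five explicit classes of libraries are tractable, and all others are #P-hard.

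**Keywords:** Probabilistic causal model, Bayesian network, causal effect, counterfactual, dichotomy theorem, counting hierarchy.

## 1 Introduction

Eiter and Lukasiewicz [14] located the basic probabilistic problems of Pearl's structural models [22] in counting classes. Evaluating a counterfactual probability is #P-complete, and comparing it with a threshold is PP-complete. Probabilistic causal irrelevance [16], which consists of equations between interventional probabilities, is $\mathrm{C_=P}$-complete. They asked for recognizable classes of models on which such problems become tractable. They also suggested that testing equations, having the lower complexity, could help with evaluation.

A class of models can be specified by restricting either the causal graph or the mechanisms. Graph restrictions have been studied extensively [9, 15, 18, 19]. However, a modeler often chooses a few kinds of mechanisms and has little control over how the application wires them together. Some mechanisms are known to be easy and some to be hard, but to our knowledge there has been no classification.

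**Example 1.1 (alarms)** Each component of a machine is faulty with probability $1/2$, independently of the others. Every alarm watches two components. A technician may force a few components into chosen states, and asks whether two such actions make a given pattern of alarms equally likely. If an alarm sounds when exactly one of its components is faulty, Gaussian elimination answers the question. If it sounds when at least one is faulty, our results show that the question is $\mathrm{C_=P}$-complete.

The dichotomies for counting constraint satisfaction (#CSP) [3, 6, 13] do not give such a classification. A constraint may be imposed on any variables, whereas a mechanism has to produce a fresh variable. Thus, a table can be hard as a constraint and easy as a mechanism. Furthermore, their hardness proofs interpolate between many instances, which does not give many-one hardness of an equality test.

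Our results are as follows. In all of them, tables are rational, causal graphs are acyclic, and constants and copies are available.

- We give a polynomial-time algorithm for interventional probabilities of conjunctions over every fixed finite *balanced* library. Domains are arbitrary finite sets, mechanisms may be noisy, and the graph is unrestricted (Theorem 3.3).

- For every other finite library, we show that testing whether two given interventions have equal effects on a conjunction is $\mathrm{C_=P}$-complete, and that comparing the effects is PP-complete (Theorem 4.1). So no library makes this test polynomial while leaving evaluation hard, unless $\mathrm{P}=\mathrm{C_=P}$. If all randomness is in exogenous root variables, the dichotomy extends to conjunctions of counterfactual formulas (Corollary 4.5).

- We show that balance is decidable (Theorem 3.7), and we list the balanced binary libraries (Theorem 5.1).

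- For binary libraries and a single outcome variable, which is the setting of the probabilistic hardness results in [14], we classify the complexity of evaluation (Theorem 5.2).

Section 2 fixes the setting. Section 3 treats balanced libraries, Section 4 proves the general dichotomy, and Section 5 deals with binary models. Section 6 discusses related work and open issues. The longer proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 Causal models over a library

A *table* $\kappa$ has finite parent domains $D_1,\dots,D_k$, where $k\ge0$, and a finite output domain $D_0$. It assigns a rational distribution $\kappa(\cdot\mid p)$ on $D_0$ to each $p\in D_1\times\dots\times D_k$. It is *deterministic* if all its probabilities are 0 or 1.

A *library* $\mathcal L$ is a finite set of tables. We always assume that it contains, for each of its domains, the identity table and all constants. Interventions supply the constants in any case.

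A *model over* $\mathcal L$ is a finite set of variables, each with a table from $\mathcal L$ and a list of parents with matching domains, such that the causal graph is acyclic. A parent may be listed more than once. Each variable draws its value from its table using its own independent noise. A confounder is simply an unobserved variable with several children.

For a set of variables $X$ and a value $x$ of $X$, the submodel $M_x$ replaces the tables of $X$ by the constants $x$. We write $P(Y_x=y)$ for the probability of $Y=y$ in $M_x$. A conjunction of primitive events $V=v$ is also called *evidence*.

### 2.2 Types and likelihoods

The *types* of $\mathcal L$ are the least family of subsets of its domains that is closed under the following rule. If $\kappa$ is a table and $S_1,\dots,S_k$ are types of its parent domains, then

$$\kappa[S_1,\dots,S_k]=\{v \mid \kappa(v\mid p)>0\text{ for some }p\in S_1\times\dots\times S_k\}$$

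is a type.

By induction, for every type $S$ there is a tree-shaped model with a variable whose distribution has support exactly $S$. We fix one, call it the *source* of $S$, and denote its distribution by $\pi_S$. In any model, applying the rule in topological order gives each variable a type that contains all its possible values.

A *fragment* is a model with evidence in which some parentless variables have no table. These *inputs* are each given a type instead. The *likelihood* $L(t)$ of the fragment is the probability of the evidence when the inputs are set to $t$, where each input ranges over its type.

Likelihoods are closed under products, under adding unused inputs, and under identifying inputs of equal type. They are also closed under generating an input by a table. In particular, an input of type $S$ may be fixed, or averaged against $\pi_S$.

### 2.3 Complexity classes

The classes $\mathrm{C_=P}$ and PP are denoted $\mathbf C_=$ and $\mathbf C$ in [14]. They consist of the problems of the form $f=g$ and $f\ge g$, respectively, for #P functions $f$ and $g$. Completeness refers to polynomial-time many-one reductions, and #P-hardness refers to Turing reductions.

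For a Boolean formula $\phi$ over $\neg$ and $\wedge$, let $\Delta(\phi)$ be the number of satisfying assignments minus the number of falsifying ones. Deciding $\Delta(\phi)=0$ is $\mathrm{C_=P}$-complete, and deciding $\Delta(\phi)\ge0$ is PP-complete [14, Lemmas 5.7 and 5.9].

## 3 Balanced Libraries

### 3.1 Definitions

A nonnegative matrix is *block-rank-one* if any two of its rows are proportional or have disjoint supports. The following definition adapts the notion of balance for #CSP [6, 13].

**Definition 3.1** A library is *balanced* if, for every likelihood $L$ and every split of its inputs into two groups, the matrix $L(t,t')$ is block-rank-one.

Informally, explaining away is then all or nothing. Given the evidence, two values of one group of independent causes induce either the same posterior on a second group, or posteriors with disjoint supports.

**Example 3.2 (alarms continued)** Fair coins and disjunction form an unbalanced library, because the evidence $a\vee b=1$ has the matrix $\begin{pmatrix}0&1\\1&1\end{pmatrix}$. Fair coins and parities form a balanced library, because every likelihood is constant on an affine subspace and zero elsewhere.

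The second library stays balanced if we add a sensor with a new output domain that picks one of two binary parents at random and reports its index and value. Yet the matrix of the sensor's table, parents against output, is not block-rank-one. As a constraint function, this table is therefore #P-hard [6].

### 3.2 Results

**Theorem 3.3** *Let $\mathcal L$ be a fixed balanced library. Given a model over $\mathcal L$, sets of variables $X,Y$, and values $x,y$, the probability $P(Y_x=y)$ is computable in polynomial time.*

We eliminate variables in reverse topological order. The intermediate factors have many arguments, but all of them are likelihoods, and the next three lemmas show how to store them succinctly.

A *Mal'tsev operation* is a ternary operation $m$ with $m(a,b,b)=m(b,b,a)=a$.

**Lemma 3.4** *If $\mathcal L$ is balanced, then there are Mal'tsev operations $m_S$, one on each type $S$, that preserve the support of every likelihood when applied coordinatewise.*

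**Proof.** Take an input of type $S$ for every type $S$ and every triple in $S^3$. An assignment to these inputs is a family $m=(m_S)$ of ternary operations.

Given a likelihood $L$ and tuples $t^1,t^2,t^3$ in its support, we obtain by identifying inputs a likelihood that is positive at $m$ iff $L(m(t^1,t^2,t^3))>0$. There are only finitely many families $m$. Hence, some finite product of such likelihoods is positive exactly at the families that preserve all supports.

Use the inputs $(a,a,b)$ for the rows and the inputs $(a,b,b)$ with $a\ne b$ for the columns, and average out the others. The three projections preserve all supports. They give positive entries for the choices of (row values, column values) $(a,a)$, $(a,b)$, and $(b,b)$. By balance, the entry for $(b,a)$ is positive too. So some preserving family satisfies $m(a,a,b)=b$ and $m(a,b,b)=a$. $\Box$

We regard the $m_S$ as one Mal'tsev operation on the disjoint union of the types. On mixed triples, we put $m(a,b,c)=c$ if $a=b$, and $m(a,b,c)=a$ otherwise.

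A *fork* of a relation $R$ is a triple $(i,a,b)$ such that two tuples of $R$, possibly equal, agree before position $i$ and have $a$ and $b$ at position $i$. A *compact representation* of $R$ consists of one such pair of tuples for each fork. We use the following result of Bulatov and Dalmau.

**Lemma 3.5 ([4])** *Fix a Mal'tsev operation $m$ on a finite set. Given a compact representation of a relation $R$ preserved by $m$, and a list of conditions of the forms $t_i=a$ and $t_i=t_j$, one can in polynomial time find a tuple $t\in R$ that satisfies them, or report that none exists.*

The next lemma follows the vector representations of Cai, Chen, and Lu [6].

**Lemma 3.6** *Let $L$ be a likelihood of a balanced library, with $n$ inputs and nonempty support $R$. Given a compact representation of $R$ and the values of $L$ at its tuples, one can compute in polynomial time a number $c$ and unary functions $s_j$ such that $L(t)=c\prod_j s_j(t_j)$ for all $t\in R$.*

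**Proof.** Let $\pi_j$ be the source distribution for input $j$, and let $w(t)=L(t)\prod_j\pi_j(t_j)$. Let $w_i(t_1,\dots,t_i)$ be the sum of $w$ over the remaining coordinates.

Up to positive scaling of rows and columns, the matrix $w_i(t_{<i};t_i)$ is a likelihood, and so it is block-rank-one. Thus, for $t\in R$, the ratio $w_i(t_{\le i})/w_{i-1}(t_{<i})$ depends only on $t_i$. Call it $r_i(t_i)$. Then

$$w_i(t_{\le i})=w(t)\Big/\prod_{j>i}r_j(t_j)\qquad(t\in R).\tag{1}$$

We compute $r_n,\dots,r_1$ in this order. For a fork $(i,a,b)$, applying (1) to its two tuples gives $r_i(b)/r_i(a)$. The values $b$ for which $(i,a,b)$ is a fork form the support of any row that is positive at $a$. Hence their $r_i(b)$ sum to 1, which determines $r_i(a)$.

Finally, (1) gives $c=w_0$, and we put $s_j=r_j/\pi_j$. $\Box$

**Proof of Theorem 3.3.** Let $V_1,\dots,V_n$ be a topological order of $M_x$, with tables $\kappa_i$ and types $S_i$. Let $L_i(t_1,\dots,t_i)$ be the probability of the evidence on $V_{i+1},\dots,V_n$ when $V_1,\dots,V_i$ are set to $t_1,\dots,t_i$. Each $L_i$ is a likelihood, $L_n=1$, and $L_0$ is the answer. Let $E_i$ be the set of values in $S_i$ that the evidence allows. Then

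$$L_{i-1}(t)=\sum_{v\in E_i}\kappa_i\bigl(v\mid t|_{\text{parents of }V_i}\bigr)\,L_i(t,v).\tag{2}$$

We maintain a compact representation of the support $R_i$ of $L_i$, and a product formula for $L_i$ on $R_i$. Both are trivial for $i=n$. If some $R_i$ is empty, the answer is 0. As Lemma 3.5 decides membership in $R_i$, we can evaluate $L_i$ everywhere, and by (2) also $L_{i-1}$.

A tuple $t$ is in $R_{i-1}$ iff there are $v\in E_i$ and a parent value $p$ with $\kappa_i(v\mid p)>0$ such that $(t,v)\in R_i$ and $t$ agrees with $p$. There are constantly many choices of $(v,p)$.

To test whether $(j,a,b)$ is a fork of $R_{i-1}$, we try all pairs of such choices and apply Lemma 3.5 to $R_i\times R_i$. The conditions fix the two choices, equate the first $j-1$ coordinates of the two halves, and put $a$ and $b$ at position $j$. A compact representation of $R_i\times R_i$ is obtained by padding that of $R_i$, on either side, with one fixed tuple of $R_i$.

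This yields a compact representation of $R_{i-1}$, and Lemma 3.6 yields the product formula. Every stored number is a probability, or a ratio of probabilities, in a model of linear size. In lowest terms it thus has polynomially many bits. $\Box$

Although Definition 3.1 quantifies over infinitely many fragments, it can be checked effectively. The proof is in Appendix A.

**Theorem 3.7** *It is decidable whether a given library is balanced.*

## 4 Comparing Interventions

### 4.1 Definitions

For a fixed library $\mathcal L$, we consider three problems. The input is a model over $\mathcal L$, disjoint sets of variables $X$ and $Y$, and values $x,x'$ of $X$ and $y$ of $Y$.

- EVAL: compute $P(Y_x=y)$.
- EQUAL: decide whether $P(Y_x=y)=P(Y_{x'}=y)$.
- COMPARE: decide whether $P(Y_x=y)\ge P(Y_{x'}=y)$.

EQUAL is a single one of the equations that define probabilistic causal irrelevance. COMPARE asks for the sign of a causal effect.

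The hardness proof uses the following notions. A *spin system* $\mathcal A=(A,K,\alpha)$ consists of a finite set $A$ of spins, positive real weights $\alpha(a)$, and a symmetric real matrix $K$ with $K(a,a)=1$ and $0<K(a,b)<1$ for $a\neq b$. For a multigraph $G$ whose *terminal* vertices are fixed to the spins $c$, let

$$Z_{\mathcal A}(G;c)=\sum_{\sigma}\ \prod_{v\text{ nonterminal}}\alpha(\sigma v)\prod_{uv\in E(G)}K(\sigma u,\sigma v),$$

where $\sigma$ ranges over the assignments of spins to vertices that extend $c$.

The *product* of spin systems has the Cartesian product as its set of spins, and multiplies the values of $K$ and of $\alpha$. The function $Z$ is multiplicative under products. A system with at least two spins is *prime* if it is not isomorphic to a product of two such systems. By induction, every system with at least two spins is a product of primes.

If $|A|=q$, we fix an enumeration $e\in A^q$ of $A$. For $c\in A^q$, let $\varepsilon(c)$ be the sign of $c$ as a permutation of $e$, or 0 if $c$ has a repeated entry. We write $\tau c$ for $c$ with its first two entries exchanged.

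### 4.2 Results

Table 1 summarizes the classification.

**Table 1: Complexity for conjunctive outcomes**

| Problem | $\mathcal L$ balanced | $\mathcal L$ not balanced |
|---|---|---|
| EVAL | polynomial | #P-hard |
| EQUAL | polynomial | $\mathrm{C_=P}$-complete |
| COMPARE | polynomial | PP-complete |

**Theorem 4.1** *For every library $\mathcal L$, the three problems have the complexity shown in Table 1. Hardness holds even if $|X|$ and the depth and degree of the causal graph are bounded by constants that depend only on $\mathcal L$. The set $Y$ is unbounded.*

An unbalanced library may offer only weak positive correlations, from which no logical constraint can be built exactly. We obtain exact constraints in the *difference* of two probabilities instead. This takes two lemmas, which are proved in Appendix B. The first says that the signed function $\varepsilon$ suffices for exact logic.

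**Lemma 4.2** *Let $q\ge2$. Given $\phi$, one can construct in polynomial time a loopless multigraph $H$ and a list $f_1,\dots,f_{2\ell}$ of $q$-tuples of its vertices, with $\ell\ge 2$ even, such that the following hold.*

*(a) Every vertex occurs in the list. Its degree and its number of occurrences are bounded in terms of $q$.*

*(b) For every spin system with $q$ spins, the sum*

$$T=\sum_\sigma\prod_v\alpha(\sigma v)\prod_{uv\in E(H)}K(\sigma u,\sigma v)\prod_{j}\varepsilon(\sigma f_j)$$

*is a positive multiple of $\Delta(\phi)$.*

The second lemma says that in a prime system, $\varepsilon$ appears as a component of an ordinary graph.

**Lemma 4.3** *For every $q\ge2$, there is a finite set $\mathcal C_q$ of connected loopless multigraphs, each with four $q$-tuples of pairwise nonadjacent terminals, with the following property. For every prime $\mathcal A$ with $q$ spins, there are $C\in\mathcal C_q$ and $\zeta\ne0$ such that*

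$$Z_{\mathcal A}(C;c^1,c^2,c^3,c^4)=C^+(c^1,c^2,c^3,c^4)+\zeta\,\varepsilon(c^1)\varepsilon(c^2)\varepsilon(c^3)\varepsilon(c^4),\tag{3}$$

*where $C^+$ is invariant under permuting the entries of each $c^i$.*

We call $C$ a *connector*. Chaining connectors lets a single exchange of two terminals extract all the factors $\varepsilon$ at once.

**Lemma 4.4** *Let $\mathcal A$ be a fixed prime spin system with $q$ spins. Given $\phi$, one can construct in polynomial time a connected loopless multigraph $G$ with two $q$-tuples of terminals such that $Z_{\mathcal A}(G;e,e)-Z_{\mathcal A}(G;\tau e,e)$ is a positive multiple of $\Delta(\phi)$. The degrees of $G$ are bounded in terms of $q$ alone.*

**Proof.** Take $H$ from Lemma 4.2 and $C$ from Lemma 4.3. Add fresh $q$-tuples of vertices $b_0,\dots,b_\ell$. For $i=1,\dots,\ell$, attach a copy of $C$ to $(b_{i-1},f_{2i-1},f_{2i},b_i)$. The terminals are $b_0$ and $b_\ell$. The graph is connected, and its degrees are bounded because $\mathcal C_q$ is finite.

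Expand every connector by (3). Suppose that two consecutive connectors contribute different summands. Then the sum over their common tuple $b_i$ pairs a symmetric function with $\varepsilon$, under symmetric vertex weights, and it vanishes.

Two terms remain. The one that uses $C^+$ throughout is unchanged when $\tau$ is applied to $b_0$. With $\bar\alpha=\prod_{a\in A}\alpha(a)$ and terminal values $c,c'$, the other equals

$$\zeta^{\ell}\,(q!\,\bar\alpha)^{\ell-1}\,\varepsilon(c)\,\varepsilon(c')\,T.$$

The required difference is therefore $2\zeta^\ell(q!\,\bar\alpha)^{\ell-1}T$, and $\ell$ is even. $\Box$

**Proof of Theorem 4.1.** The balanced case is Theorem 3.3. After clearing denominators, $P(Y_x=y)$ is a #P function, which gives membership in $\mathrm{C_=P}$ and PP.

Now let $\mathcal L$ be unbalanced. We map $\phi$ to an instance in which $P(Y_x=y)-P(Y_{x'}=y)$ is a positive multiple of $\Delta(\phi)$. This proves both completeness claims. It also proves that EVAL is #P-hard, since $\mathrm P^{\mathrm{PP}}=\mathrm P^{\#\mathrm P}$.

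*Step 1: a positive block.* Let $N(h,t)$, with $h\in\Omega$, be a likelihood matrix with two rows that are not proportional and whose supports meet. By inserting copies, we may assume that its evidence mentions no input and mentions each variable at most once. Let $\pi$ and $\pi'$ be the product source distributions on the row and column indices. Define

$$B_0=N\operatorname{diag}(\pi')N^{\mathsf T},\qquad B=B_0\bigl(\operatorname{diag}(\pi)B_0\bigr)^{|\Omega|}.$$

Both are likelihoods, and $B_0$ is positive semidefinite. With $D=\operatorname{diag}(\pi)$, we have $B=D^{-1/2}(D^{1/2}B_0D^{1/2})^{|\Omega|+1}D^{-1/2}$. So $B$ is positive semidefinite too.

Let $\Omega_0$ be the component containing the two rows in the graph of positive entries of $B_0$. On $\Omega_0$, the matrix $B_0$ has a positive diagonal and rank at least 2. Hence, $B$ is entrywise positive and has rank at least 2 on $\Omega_0$, and it is zero between $\Omega_0$ and its complement.

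*Step 2: a spin system.* Choose $d\ge1$ that bounds the degrees in Lemma 4.4 for all $q\le|\Omega|$. On $\Omega_0$, the matrix $B$ is a Gram matrix. Let $A_0$ be the set of classes $[h]$ of indices with parallel vectors, so that $|A_0|\ge2$. Put

$$K([h],[h'])=\frac{B(h,h')^2}{B(h,h)B(h',h')},\qquad \alpha(a)=\sum_{h\in a}\pi(h)\,B(h,h)^d .$$

By the Cauchy–Schwarz inequality, this is a spin system $\mathcal A_0$. Write $\mathcal A_0=\mathcal A\times\mathcal A'$, where $\mathcal A$ is prime with $q$ spins and $\mathcal A'$ may have just one spin. Fix a spin $a'$ of $\mathcal A'$, and choose $h_1,\dots,h_q\in\Omega_0$ with $[h_i]=(e_i,a')$. All these choices depend only on $\mathcal L$.

*Step 3: the model.* Let $G$ be the graph of Lemma 4.4 for $\mathcal A$ and $\phi$. We build the model as follows.

- Each nonterminal vertex becomes a tuple of sources with joint distribution $\pi$.
- Each of the two tuples of terminals becomes the constants $h_1,\dots,h_q$.
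- Each edge $uv$ becomes two copies of the fragment of $B$, attached to $u$ and $v$.
- Each vertex $v$ receives $d-\deg(v)$ further copies of this fragment, with both groups of inputs attached to $v$.

Let $Y=y$ be the conjunction of all the evidence. Let $X$ consist of the variables of the first two terminals, with $x=(h_1,h_2)$ and $x'=(h_2,h_1)$.

Since $G$ is connected, only assignments with all vertices in $\Omega_0$ contribute. For such an assignment, each edge contributes its value of $K$, and each vertex with value $h$ contributes $B(h,h)^d$. Therefore,

$$P(Y_x=y)-P(Y_{x'}=y)=\prod_{i=1}^qB(h_i,h_i)^{2d}\cdot Z_{\mathcal A'}(G;a',\dots,a')\cdot\bigl(Z_{\mathcal A}(G;e,e)-Z_{\mathcal A}(G;\tau e,e)\bigr).$$

The first two factors are positive, so Lemma 4.4 gives the claim. The bounds on $|X|$, depth, and degree are clear from the construction. $\Box$

The next corollary covers structural models in the form used in [14], where functions are deterministic and all randomness is in the context.

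**Corollary 4.5** *Suppose that all tables of $\mathcal L$ that have parents are deterministic, and regard the random parentless variables as exogenous. Then Table 1 also holds for evaluating, equating, and comparing the probabilities of conjunctions of counterfactual formulas $[X_i\leftarrow x_i]\,(Y_i=y_i)$ over endogenous variables, with any number of different interventions.*

**Proof.** Make one copy of the endogenous variables for each conjunct, apply its intervention there, and share the exogenous variables, as in the twin networks of [2]. The result is a model over $\mathcal L$ with ordinary evidence. Hardness is inherited from Theorem 4.1. $\Box$

## 5 Binary Models

### 5.1 Definitions

A library is *binary* if its only domain is $\{0,1\}$. We describe a table by $f(p)=\kappa(1\mid p)$. Fixing all parents but one gives a *channel* of the table, and fixing all but two gives a *face*. In the following definitions, $I$ is a set of parents, possibly empty. A table is

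- *additive* if $f(p)=c_0+\sum_i c_ip_i$;
- a *leaky disjunction* if $1-f(p)=c\prod_{i\in I}(1-p_i)$;
- a *leaky conjunction* if $f(p)=c\prod_{i\in I}p_i$;
- a *noisy parity* if $1-2f(p)=c\prod_{i\in I}(1-2p_i)$.

A noisy parity is a *parity* if $c=\pm1$, and a *fair coin* if $c=0$.

### 5.2 Results

Table 2 lists the tractable binary libraries. In each row, all tables must have the stated form. Every library that fits no polynomial entry of a column is #P-hard for that column.

**Table 2: Polynomial cases of EVAL for binary libraries**

| All tables are | arbitrary $Y$ | singleton $Y$ |
|---|---|---|
| deterministic | polynomial | polynomial |
| dependent on at most one parent | polynomial | polynomial |
| parities or fair coins | polynomial | polynomial |
| additive | | polynomial |
| leaky disjunctions | | polynomial |
| leaky conjunctions | | polynomial |
| noisy parities | | polynomial |

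**Theorem 5.1** *A binary library is balanced iff (i) all its tables are deterministic, or (ii) each depends on at most one parent, or (iii) each is a parity or a fair coin.*

**Proof.** In case (i), all types are singletons. In case (ii), every likelihood is a product of unary functions. Case (iii) is covered by Example 3.2.

Conversely, let $\mathcal L$ be balanced and not deterministic, so that $\{0,1\}$ is a type. We first show:

$(*)$ If $F(a,b)$ and $1-F(a,b)$ are both likelihoods, then $F$ depends on at most one argument, or $F$ is $a\oplus b$ or its complement.

Suppose that both $2\times2$ matrices are singular. Then $F_{00},F_{11}$ have the same sum and product as $F_{01},F_{10}$, and so $F$ depends on at most one argument. Otherwise, one of the two matrices has entries $r,s>0$ on one diagonal and zeros on the other. Its complement has the entries $1-r,1-s$ on the first diagonal and ones on the second. This is block-rank-one only if $r=s=1$, which proves $(*)$.

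Assume first that every face depends on at most one argument. If a table changes along an edge of its cube of parent values, then it takes the same two values on every adjacent parallel edge, and hence on all parallel edges. This gives (ii).

Otherwise, $a\oplus b$ is available. Feeding it into any channel and applying $(*)$ shows that the channel is constant or deterministic. So every table is deterministic or is a coin that ignores its parents. Applying $(*)$ to $a\oplus b\oplus\text{coin}$ shows that every such nonconstant coin is fair. Every face of a deterministic table has an even number of ones, so the table is a parity. This gives (iii). $\Box$

With a single outcome, more libraries are tractable. The next theorem shows that the list in Table 2 is complete. Its proof is in Appendix C.

**Theorem 5.2** *For a binary library, EVAL with singleton $Y$ is polynomial if all tables are deterministic, or all are additive, or all are leaky disjunctions, or all are leaky conjunctions, or all are noisy parities. For every other binary library it is #P-hard, even if $X$ is a singleton.*

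## 6 Discussion and Conclusion

### 6.1 Summary

For conjunctive outcomes, one decidable property of the library determines the complexity of evaluating, equating, and comparing interventional probabilities, over all finite domains. For binary models, the boundary is explicit, both for conjunctions and for single outcomes.

### 6.2 Related work

Hardness of unrestricted inference goes back to Cooper [10], and for structural models to [14]. Later work has treated other definitions of actual cause [1] and graph restrictions [9, 15, 18, 19]. The tractability of additive tables is the separability phenomenon studied by Pfeffer [23]. Hardness of noisy disjunction is closely related to that of network reliability [24]. The new content of Theorem 5.2 is that no further tractable cases exist.

The closest general results are the #CSP dichotomies [3, 5, 6, 13]. From them we take the notion of balance and the use of Mal'tsev operations and product formulas. Succinct unions of relations also occur in Cai and Chen [5]. Those theorems concern finite constraint languages, whereas a library generates an infinite language that is given succinctly by fragments. Example 3.2 shows that treating the tables themselves as constraints gives the wrong boundary.

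On equality tests, Curticapean [11] proved $\mathrm{C_=P}$-completeness for perfect matchings by moving signs into a difference of two counts. Chan and Pak [8] showed that a number of other equality tests lie outside the polynomial hierarchy unless it collapses. Our connectors generalize the parity gadgets of Cai, Fürer, and Immerman [7], which were used for counting hardness in [12]. Lemma B.1 adapts the Cartesian skeleton method for graph products [17], and Lemma B.2 is a bounded version of an argument of Lovász [21]. Appendix A uses probabilistic bisimulation in the sense of Larsen and Skou [20].

### 6.3 Applications of results

Theorem 3.7 allows a library to be certified once, before any model is built. A positive answer guarantees polynomial-time inference for every wiring. A negative answer means that, in the worst case, even detecting a difference between two treatments is intractable, also in shallow and sparse models. An efficient exact method for all queries must then exploit further properties of the instance.

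### 6.4 Open issues

We have classified the single equations that make up probabilistic causal irrelevance, but not their conjunction over all $x,x',y,z$. The conjunction can be easier. With fair coins and disjunctions, $X$ is relevant to $Y$ given $Z$ iff some variable of $Y$, unfolded into a disjunction after intervening on $X\cup Z$, contains a variable of $X$ and no constant 1. This is checkable in polynomial time, although EQUAL is $\mathrm{C_=P}$-complete for this library.

Also open are the single-outcome classification over larger domains, and the exact complexity of recognizing balance.

## A Appendix: Proofs for Section 3

**Proof of Theorem 3.7.** A nonnegative matrix $N$ is block-rank-one iff, for all rows $u,u'$ and columns $v,v'$,

$$N(u,v)\,N(u,v)\,N(u',v)\,N(u',v')=N(u,v)\,N(u',v)\,N(u',v)\,N(u,v').\tag{4}$$

A *pair* consists of a type $S$ and two elements $\omega,\omega'\in S^4$. For a likelihood $L$, let $L^4$ be the product of four evaluations of $L$, so that each input now receives a quadruple. Define $\kappa^4$ similarly for a table $\kappa$.

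A set $R$ of pairs is *safe* if $L^4(\omega_1,\dots,\omega_n)=L^4(\omega_1',\dots,\omega_n')$ for every likelihood $L$ and every list of pairs $(\omega_i,\omega_i')\in R$ of the matching types. By (4), the library is balanced iff the set of all pairs

$$\bigl((a,a,b,b),(a,b,b,a)\bigr)\quad\text{and}\quad\bigl((a,a,a,b),(a,a,a,b)\bigr),$$

with $a,b$ in a common type, is safe.

We claim that the safe sets form the greatest family $\mathcal T$ in which every $R\in\mathcal T$ satisfies the following two conditions.

**(a)** For every pair $(\omega,\omega')\in R$ and every value $v$, we have $\omega=(v,v,v,v)$ iff $\omega'=(v,v,v,v)$.

**(b)** For every table $\kappa$ and every list of pairs from $R$ for its parents, with components $\vec\omega,\vec\omega'$ and types $S_1,\dots,S_k$, the distributions $\kappa^4(\cdot\mid\vec\omega)$ and $\kappa^4(\cdot\mid\vec\omega')$ have a coupling supported on pairs $r$ of type $\kappa[S_1,\dots,S_k]$ with $R\cup\{r\}\in\mathcal T$.

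There are finitely many pairs, and (b) is a linear feasibility test. So this greatest family is computable by repeated deletion, and the claim proves the theorem.

Let $\mathcal T$ satisfy (a) and (b). We show that its members are safe by induction on the number of non-input variables of the fragment. If there are none, (a) applies. Otherwise, turn the topologically first such variable into an input, average over the coupling from (b), and apply the induction hypothesis.

Conversely, the family of safe sets clearly satisfies (a). For (b), let $\rho$ and $\rho'$ list the first and second components of a safe set $R$. Consider the likelihoods $L$ with one input for each pair of $R$ and one more input of type $\kappa[S_1,\dots,S_k]$.

The functions $L^4$ include 1 and are closed under products. Their real span therefore contains the indicator of each class of arguments on which they all agree. Generating the last input by $\kappa$ gives another likelihood, so safety of $R$ implies

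$$\sum_\eta\kappa^4(\eta\mid\vec\omega)\,L^4(\rho,\eta)=\sum_{\eta'}\kappa^4(\eta'\mid\vec\omega')\,L^4(\rho',\eta').$$

Thus, $(\rho,\eta)$ and $(\rho',\eta')$ fall into each class with the same probability, and we can couple them so that they always lie in the same class. When they do, $R\cup\{(\eta,\eta')\}$ is safe, because any list of its pairs arises by identifying or ignoring inputs. $\Box$

## B Appendix: Proofs for Section 4

**Proof of Lemma 4.2.** We first simulate Boolean variables and then Boolean gates.

*Boolean variables.* A *cell* is a $q$-tuple $b$ of fresh vertices that is listed twice. The factor $\varepsilon(b)^2$ forces its spins to be a permutation of $A$, so its vertex weight is the constant $\bar\alpha=\prod_a\alpha(a)$. All vertices of $H$ belong to cells.

For cells $b,b'$, we can force $b_j$ and $b'_j$ to have the same spin by listing twice the tuple $b$ with $b_j$ replaced by $b_j'$. We arrange all cells in a path and force this for consecutive cells and all $j\ge3$. Then all cells share the same *tail* of $q-2$ spins.

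Fix the tail, and let $a,a'$ be the two remaining spins. Each cell has two states, which we identify with $\varepsilon(b)\in\{1,-1\}$. Reading a cell as $\tau b$ negates it, so we may use literals. Put $\mu=K(a,a')^{-1/2}>1$. Up to positive constants, the following factors on literals $x,y$ are available:

- $x$, by listing its tuple once;
- $\mu^{xy}$, by an edge between the first vertices of the two tuples;
- the constraint $x=y$, by equating these first vertices as above.

Equality constraints let us replace a variable with many occurrences by a path of copies. This gives (a) and avoids loops.

*Gates.* Let $\delta=\mu^2-\mu^{-2}$ and $\gamma=\mu^2+\mu^{-2}$. Summing over fresh Boolean variables $h,h'$, define

$$F(x,y,z)=z\sum_h h\,\mu^{h(x+y+2z)}\ \sum_{h'}\mu^{h'(x-y)}.$$

If $x=y=z$, then $F=\delta\gamma\cdot2$. If $x\ne y$, then $F=\delta\gamma$. If $x=y=-z$, then $F=0$.

Consequently, $\sum_wF(x,-y,w)^2$ is $2(\delta\gamma)^2$ if $x=y$, and $4(\delta\gamma)^2$ otherwise. Multiplying this by $F(x,y,z)$ gives $4(\delta\gamma)^3$ times the indicator $J(x,y,z)$ of the condition "not $x=y=-z$".

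Take a variable $r$, and call a literal true if it equals $r$. The product $J(x,y,z)\,J(z,r,x)\,J(z,r,y)$ is the indicator of $z=x\wedge y$. Introduce a variable for each atom and each conjunction of $\phi$, impose these constraints, and multiply by $r\cdot o$, where $o$ is the literal for $\phi$ itself. The sum over all Boolean variables is then a positive multiple of $\Delta(\phi)$. This holds for every tail, and summing over the tails gives (b).

Each copy of $F$ uses two factors of the first kind, as does $r\cdot o$. All other tuples are listed in pairs. So the list has even length, and by listing one cell twice more if necessary, we make the length divisible by 4. $\Box$

For Lemma 4.3, we need two facts about automorphisms. An automorphism of a spin system is a permutation of the spins that preserves $K$ and $\alpha$.

**Lemma B.1** *Let $\mathcal A$ be prime and let $\theta$ be an automorphism of $\mathcal A^n$. For each coordinate $i$, there are a coordinate $j$ and a permutation $\psi$ of $A$ such that $\theta(x)_i=\psi(x_j)$ for all $x$.*

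**Proof.** In any spin system, call distinct spins $x,y$ *adjacent* if no $z$ satisfies both $K(x,z)>K(x,y)$ and $K(z,y)>K(x,y)$. The resulting graph is connected, by induction on decreasing values of $K(x,y)$. Let $\rho$ be its path metric.

In $\mathcal A^n$, spins that differ in two or more coordinates are not adjacent, since a proper mixture of their coordinates serves as $z$. Spins that differ in exactly one coordinate are adjacent iff their entries in that coordinate are adjacent in $\mathcal A$. Hence $\rho(x,y)=\sum_j\rho(x_j,y_j)$, and $\theta$ is an isometry.

Let $\Lambda'$ be a line in direction $i$, obtained by fixing all other coordinates, and let $\Lambda=\theta^{-1}(\Lambda')$. The set $\Lambda'$ contains every $z$ with $\rho(x,z)+\rho(z,y)=\rho(x,y)$ for some $x,y\in\Lambda'$. So $\Lambda$ has the same property. In particular, $\Lambda$ is closed under mixing the coordinates of its members, and therefore $\Lambda=\Lambda_1\times\dots\times\Lambda_n$.

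After rescaling $\alpha$ by a constant, $\theta$ identifies $\mathcal A$ with the product of the subsystems on the $\Lambda_j$. As $\mathcal A$ is prime, only one $\Lambda_j$ has more than one element. So $\Lambda$ is a line in some direction $j$.

For any $x$, the unique point of $\Lambda$ that maximizes $K(x,\cdot)$ is the one with $j$th coordinate $x_j$. The map $\theta$ takes it to the point of $\Lambda'$ that maximizes $K(\theta(x),\cdot)$, which has $i$th coordinate $\theta(x)_i$. Thus, $\theta(x)_i$ is a bijective function of $x_j$. $\Box$

Let $\mathcal G(n,k)$ be the finite set of multigraphs with $k$ terminals and between 1 and $n^2$ other vertices, in which every two distinct vertices that are not both terminals are joined by between 1 and $n^2$ edges, and which have no further edges.

**Lemma B.2** *Let $\mathcal A$ have $n$ spins, and let $c,c'\in A^k$. If $Z_{\mathcal A}(g;c)=Z_{\mathcal A}(g;c')$ for all $g\in\mathcal G(n,k)$, then some automorphism of $\mathcal A$ maps $c$ to $c'$.*

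**Proof.** Choose $k_a\in\{1,\dots,n\}$ for each $a\in A$, and take $k_a$ copies of each $a$ as the nonterminal vertices. The *profile* of an assignment is its list of values of $K$ on the joined pairs of vertices.

The matrix $K$ has at most $n^2$ distinct entries, all positive. Varying the edge multiplicities and inverting Vandermonde matrices therefore shows that each profile has the same total vertex weight for $c$ as for $c'$.

Consider the profile, with terminals $c$, of the assignment that sends every copy of $a$ to $a$. Since $K$ equals 1 only on the diagonal, an assignment with terminals $c'$ has this profile iff it sends the copies of each $a$ to $\theta(a)$, for a $K$-preserving permutation $\theta$ with $\theta c=c'$. Summing over $K$-preserving permutations, we get

$$\sum_{\theta c=c'}\prod_a\alpha(\theta a)^{k_a}=\sum_{\theta c=c}\prod_a\alpha(\theta a)^{k_a}.$$

Interpolation in the $k_a$ shows that both sides have equally many terms with $\alpha\circ\theta=\alpha$. The identity is such a term on the right. $\Box$

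**Proof of Lemma 4.3.** Let $\Gamma$ be the group of quadruples of permutations of $q$ positions whose signs have product 1. It acts on $c=(c^1,c^2,c^3,c^4)$ by permuting the entries of each $c^i$. Here, $\tau$ acts on $c^1$.

For $g\in\mathcal G(q^{|\Gamma|},4q)$, form $C$ from one copy of $g$ for each $\gamma\in\Gamma$, attached to common terminals through $\gamma$. Let $\mathcal C_q$ be the set of these graphs. Write $C(c)$ for $Z_{\mathcal A}(C;c)$. Then

$$C(c)=\prod_{\gamma\in\Gamma}Z_{\mathcal A}(g;\gamma c)=Z_{\mathcal A^\Gamma}(g;\hat c),\qquad\text{where }\hat c_i=\bigl((\gamma c)_i\bigr)_{\gamma\in\Gamma}.$$

The function $C$ is $\Gamma$-invariant. Hence, $C^+(c)=(C(c)+C(\tau c))/2$ is symmetric in each tuple, and $(C(c)-C(\tau c))/2$ is alternating in each tuple. An alternating function on $A^q$ is a multiple of $\varepsilon$. This gives (3), with $\zeta=(C(c)-C(\tau c))/2$ for $c=(e,e,e,e)$.

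Suppose that $\zeta=0$ for every $g$. By Lemma B.2, an automorphism of $\mathcal A^\Gamma$ maps $\hat c$ to $\widehat{\tau c}$. Apply Lemma B.1 to the coordinate given by the identity of $\Gamma$. We obtain $\gamma\in\Gamma$ and a permutation $\psi$ of $A$ with $(\tau c)_i=\psi((\gamma c)_i)$ at all $4q$ positions.

Now take the product of $\varepsilon$ over the four tuples. The left side gives $-1$, and the right side gives $\operatorname{sgn}(\psi)^4=1$. This is a contradiction. $\Box$

## C Appendix: Proofs for Section 5

**Proof of Theorem 5.2.** Deterministic models are evaluated directly. For additive tables, marginals propagate by linearity of expectation. For leaky disjunctions, $Y$ is a disjunction of independent noise bits and constants, which are found by graph reachability. Leaky conjunctions are dual. For noisy parities, $Y$ is a sum modulo 2 of independent noise bits and constants, which are found by Gaussian elimination.

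Now let $\mathcal L$ belong to none of the five classes. By Theorem 5.1, it is unbalanced. By Theorem 4.1, it suffices to compute the probability of arbitrary evidence from single-outcome queries with singleton $X$.

*Observables.* Some table is not additive, and so it has a face that is not additive. Such a face can be written as

$$F(a,b)=c\,(a-\lambda)(b-\nu)+c',\qquad c\ne0 .$$

We call $\lambda$ and $\nu$ *critical points*. Since the arguments can be exchanged, every critical point can play the role of $\nu$.

Given variables $V_1,\dots,V_k$ of a model, add a chain $X=W_0,W_1,\dots,W_k=Y$. Here $W_j$ is generated from $(W_{j-1},V_j)$ by a face with parameters $c_j,\nu_j$. Conditionally on the original variables, $E[W_j]$ is an affine function of $E[W_{j-1}]$ with slope $c_j(V_j-\nu_j)$. Hence,

$$P(Y_{X=1}=1)-P(Y_{X=0}=1)=E\Bigl[\prod_jc_j(V_j-\nu_j)\Bigr].$$

We may also pass each $V_j$ through fresh channels first. Call $u\colon\{0,1\}\to\mathbb Q$ *observable* if it arises from $v\mapsto v-\nu$, for a critical point $\nu$, by averaging through a sequence of channels and scaling. The expectation of any product of observables from a fixed finite set is then computable with two queries.

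The probability of arbitrary evidence is computable in each of the following two situations.

**(A)** The indicators of both 0 and 1 are observable.

**(B)** Some observable $u$ has nonzero values with $|u(0)|\neq|u(1)|$.

For (A), this is immediate. For (B), scale $u$ so that $u(0)=1$ and $u(1)=r$. Apply $u^i$ to all variables required to be 0, and $u^j$ to all variables required to be 1. The expectation is a polynomial in $r^i$ and $r^j$. Its coefficients give the joint distribution of the numbers of ones in the two groups, and interpolation recovers them.

Suppose that (A) and (B) both fail. Then all critical points lie in $\{0,1/2,1\}$. We derive a contradiction in each case.

*Case 1: 1 is a critical point.* The indicator of 0 is observable. For any table, let $g=1-f$. The restriction $(g_0,g_1)$ of $g$ to any channel is observable, so $g_0=g_1$ or $g_1=0$. Thus, $g$ is a constant $c>0$ on a downward closed set $U$ and is zero elsewhere.

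Suppose that $U$ is nonempty. Let $I$ be the set of positions whose unit vectors are not in $U$. Suppose that some $p\notin U$ vanishes on $I$, and choose a minimal one. It has at least two ones, and the face below $p$ in two of these positions is $1-c+c\,ab$. This face has the critical point 0, which gives (A).

So $U$ is empty or is the set of all $p$ that vanish on $I$. Hence all tables are leaky disjunctions, a contradiction.

*Case 2: 0 is a critical point.* Exchanging the values 0 and 1 in Case 1 shows that all tables are leaky conjunctions, a contradiction.

*Case 3: all critical points are $1/2$.* The function $s(v)=1-2v$ is observable. Every nonadditive face satisfies $1-2F=\beta\,s(a)s(b)+\beta'$ with $\beta\ne0$.

Fixing $b$ shows that $(\beta'+\beta,\beta'-\beta)$ and its reverse are observable. If $\beta'\neq0$, this gives (A) or (B). So $\beta'=0$ for every nonadditive face. In particular, we have a channel that flips its input with some probability greater than $1/2$, the same for both input values. Through this channel, one observable indicator would give (A) or (B). So no indicator is observable.

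For any table, let $g=1-2f$. Its restriction to any channel is observable, and therefore has two values of equal modulus. Thus, $|g|$ is constant. If $g\neq0$, then each of its faces is additive or is a multiple of $s(a)s(b)$. In both cases the face has an even number of negative entries. So the sign of $g$ is a parity. Hence all tables are noisy parities, a contradiction. $\Box$
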